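# Simplices per extreme point: Bounds on the output of the generalized dichotomic search

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The generalized dichotomic search of Adelgren and Bennett reports the Pareto set of a linear program with $p$ objectives as a set of simplices. We bound how small this set can be. If a $d$-dimensional Pareto face is a simple flag polytope with $V$ vertices, then every triangulation of it has at least $V\sqrt{d!}/((d+1)4^d)$ simplices, even if new vertices and curved simplices are allowed. Conversely, every simple face has a curved triangulation, and a possibly overlapping cover by straight simplices, of size at most $\pi^dV\sqrt{d!}$. Straight triangulations achieve a similar bound, with an additional logarithm of a condition number raised to the power $3d/2$.

For programs with simple Pareto faces and at most $m\ge 2p$ facets in objective space, the worst-case size of a smallest curved triangulation is $m^{\lfloor p/2\rfloor}$, up to a factor $2^{O(p)}$. The upper bound also holds for covers, without the simplicity assumption. For overlapping covers, our lower bound is weaker by a factor $p^{p/4}$.

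**KEYWORDS**

Multiobjective, Pareto, Dichotomic search, Triangulation, Flag polytope

## 1. Introduction

This paper studies the number of simplices needed to describe the Pareto set $Y_N$ of a multiobjective linear program (MOLP)

$$\min_x\ \big(f_1(x),\dots,f_p(x)\big)\quad\text{s.t.}\quad x\in X. \tag{1}$$

Here $p\ge2$, the set $X$ is a nonempty polyhedron, and each $f_i$ is linear and bounded below on $X$.

Adelgren and Bennett [1] propose a generalized dichotomic search (GDS), which extends the biobjective method of Aneja and Nair [2]. Related methods [4, 9, 19] compute extreme points and facets. GDS keeps a set $\mathcal S$ of simplices in objective space and ends with

$$\mathcal S+\mathbb R^p_{\ge0}=Y_N+\mathbb R^p_{\ge0}. \tag{2}$$

The update rule is left unspecified in [1], so we ask how small $\mathcal S$ can be under any rule.

Two general bounds are classical. A simple $d$-polytope with $V$ vertices needs at least $V-d$ simplices [10], and a pulling triangulation uses at most $d!\,V$ [8, 11]. Sharper bounds are known for special families, including cubes [5, 13, 18, 23], products of simplices [3, 21], and products of two polygons [6].

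We show that, for the whole class of simple *flag* polytopes, the right number of simplices per vertex is $\sqrt{d!}$, up to the factors stated below. This class includes permutohedra, associahedra, and all products of polygons with at least four sides.

1. Every triangulation of a simple flag $d$-polytope, straight or curved, has at least $V\sqrt{d!}/((d+1)4^d)$ simplices (Proposition 5).
2. For all simple polytopes, $V\sqrt{d!}$ simplices suffice up to a factor $\pi^d$, if they may be curved or may overlap. For straight triangulations, the factor is instead a power of the logarithm of a condition number (Propositions 2, 3 and 6).
3. For programs with simple Pareto faces and at most $m\ge2p$ facets in objective space, the worst case for curved triangulations is $m^{\lfloor p/2\rfloor}$, up to $2^{O(p)}$ (Propositions 7 and 8). The two classical bounds leave a gap of about $p^p$ here.

We know of no earlier lower bound of this strength for a general class of simple polytopes. The proof attaches a map onto a cube to every vertex, and then shows that one simplex contributes little volume to all of these cubes together.

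Several ingredients are borrowed. The labelling of points by vertices of their faces comes from [5, 10]. The use of Hadamard's inequality is classical for a single cube; see [13]. Proposition 4 is a weighted form of an argument of Seidel [22], and the cubical subdivision of a simple polytope is standard [7]. The expected count in Proposition 1 follows the method of Rényi and Sulanke [20], with exponentially weighted heights as in [14].

## 2. Definitions and Notation

The *upper image* of (1) is $U:=f(X)+\mathbb R^p_{\ge0}$. Its bounded faces are the *Pareto faces*. Their union is $Y_N$, and $U=Y_N+\mathbb R^p_{\ge0}$ [12]. We do not impose the assumption of [1] that the objectives conflict pairwise.

Suppose $U$ has at most $m$ facets, each with an affine slack function $s_i\ge0$. The *condition number* $\kappa\ge1$ is the least number such that each $s_i$ can be scaled to take values in $\{0\}\cup[1,\kappa]$ at the vertices of $U$. We write $q:=\lfloor p/2\rfloor$. All logarithms are natural.

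We consider three ways of describing $Y_N$.

- A *cover* is a finite set $\mathcal S$ of simplices of dimension at most $p-1$ that satisfies (2). Equivalently, the simplices lie in $U$ and their union contains $Y_N$. Lower-dimensional simplices can be enlarged within $U$ to dimension $p-1$, as [1] requires.
- A *straight triangulation* is a geometric simplicial complex with union $Y_N$ whose vertices are vertices of $U$.
- A *curved triangulation* is a finite simplicial complex together with a homeomorphism onto $Y_N$, under which each Pareto face corresponds to a subcomplex.

The size of a triangulation is its number of maximal simplices. We denote the three minimum sizes by $\operatorname{cov}$, $\operatorname{tri}$ and $\operatorname{top}$, respectively, and we use the same terms for a single polytope. Clearly $\operatorname{cov}\le\operatorname{tri}$ and $\operatorname{top}\le\operatorname{tri}$.

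A simplex in $U$ meets a face of $U$ in one of its own faces. Hence, if the members of a cover meet face to face, then those of their faces that lie in $Y_N$ form a curved triangulation. Such a cover has

$$|\mathcal S|\ge 2^{-p}\operatorname{top}, \tag{3}$$

wherever its vertices lie.

A $d$-polytope is *simple* if each vertex $v$ lies on exactly $d$ facets. We denote the index set of these facets by $I(v)$. A simple polytope is *flag* if every family of pairwise intersecting facets has a common point. Both properties pass to faces.

If $X$ is a polytope and the objectives are generic, then every Pareto face is affinely isomorphic to a face of $X$. Indeed, $f$ is then injective on faces of dimension at most $p$, and no nonzero weighted sum is constant on a face of dimension $p$ or more. In this case the Pareto faces are simple, or flag, whenever $X$ is.

To handle degeneracy, let $P\subset\mathbb R^d$ be a $d$-polytope, and let $s_i(y)=b_i-a_i\cdot y$ be nonconstant and nonnegative on $P$. A *basis fan* of $P$ is a complete simplicial fan with rays generated by the $a_i$, such that the functions $s_i$ belonging to any one cone vanish together at some vertex of $P$. We identify a cone with its index set. The *size* of the fan is its number of maximal cones. The normal fan of a simple polytope with $V$ vertices is a basis fan of size $V$.

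## 3. The Lifting Procedures

Our upper bounds come from two procedures. Both take the face structure as input, and we make no claim about their running times.

---

**Algorithm 1** Triangulate by random heights.
Input: A finite complex $\mathcal Z$ of polytopes.
Output: A triangulation of $\mathcal Z$.

1. **function** LIFT($\mathcal Z$)
2. For each vertex $a$, independently draw $h_a$ with $\Pr(h_a>u)=\exp(-e^u)$.
3. For each cell, project the lower faces of the convex hull of its lifted vertices $(a,h_a)$.
4. Return the projected faces.

---

With probability one, line 3 gives a triangulation of every cell. These triangulations agree on common faces because they use the same heights [11, Chapter 2].

The second procedure applies LIFT to a complex of standard cubes and transfers the result to the polytope. Below, $\mathbf 1_\tau$ is the indicator vector of $\tau$, and $[0,1]^\sigma$ is the unit cube in the coordinates indexed by $\sigma$.

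---

**Algorithm 2** Cover a polytope.
Input: A $d$-polytope $P$ and a basis fan $\Sigma$.
Output: A cover of $P$.

1. **function** COVER($P,\Sigma$)
2. For each cone $\tau$, including $\tau=\emptyset$, choose a vertex $v_\tau$ with $s_i(v_\tau)=0$ for all $i\in\tau$.
3. Let $\mathcal Z$ consist of the cubes $[0,1]^\sigma$, $\sigma\in\Sigma$, and their faces.
4. In each $d$-simplex of LIFT($\mathcal Z$), replace every vertex $\mathbf 1_\tau$ by $v_\tau$.
5. Return those resulting convex hulls that have dimension $d$.

---

Line 4 can create overlaps. We show in Section 5 that it cannot create gaps.

## 4. An Illustrative Example

Let $X$ be the permutohedron, that is, the convex hull of the permutations of $(1,\dots,p)$, and let $f_i(x)=x_i$. This is the linear program for minimizing the completion times of $p$ unit jobs on one machine. Its objectives conflict pairwise, and $Y_N=X$.

The facets of $X$ are given by $\sum_{i\in J}x_i\ge|J|(|J|+1)/2$, for the nonempty proper subsets $J$. A family of facets has a common point exactly when its index sets form a chain. Thus $X$ is simple and flag.

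For $p=3$ we obtain a hexagon with vertices $v_1,\dots,v_6$ in cyclic order. For each $j$, record for every vertex which of the two edges at $v_j$ it lies on:

$$v_j\mapsto(1,1),\qquad v_{j-1}\mapsto(1,0),\qquad v_{j+1}\mapsto(0,1),\qquad\text{all others}\mapsto(0,0).$$

Extend these six maps linearly over a triangulation. Each maps onto the unit square, so the images of the triangles have total area at least $6$. A triangle on three distinct vertices has a nondegenerate image under exactly three of the maps, and so it contributes $3/2$. Hence four triangles are needed, which is the correct number.

Proposition 5 carries out this count in every dimension. For general $p$ there are $p!$ extreme points, and the slacks are integers bounded by $p^2$. Propositions 3 and 5 therefore give

$$\operatorname{tri}=(p!)^{3/2+o(1)}.$$

If we keep the equation of the affine hull and only those inequalities in which $J$ is an interval, we obtain Loday's associahedron [15]. It is simple and flag, and it has at most $4^p$ vertices, all integral. The same propositions give $\operatorname{tri}=(p!)^{1/2+o(1)}$, whereas the triangulation in [16] has $p^{p-2}$ simplices.

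## 5. Theoretical Results

We first prove the upper bounds and then the lower bound. Throughout Propositions 1–5 we assume $d\ge1$.

Let $A$ be the vertex set of a $d$-polytope in $\mathbb R^d$. For $\theta\in\mathbb R^d$, define

$$Z(\theta)=\sum_{a\in A}e^{\theta\cdot a},\qquad \rho_\theta(a)=\frac{e^{\theta\cdot a}}{Z(\theta)}.$$

Let $C_\theta$ be the covariance matrix of the distribution $\rho_\theta$.

**Proposition 1.** *The expected number of $d$-simplices that* LIFT *produces in $\operatorname{conv}A$ is at most*

$$\sqrt{d!}\int_{\mathbb R^d}\sqrt{\det C_\theta}\,d\theta.$$

*Proof.* For $B\subseteq A$ with $|B|=d+1$, let $D_B$ be the absolute determinant of the vectors $(1,a)$, $a\in B$. Suppose $D_B>0$. Then $B$ spans a simplex of the triangulation exactly when the affine function $\theta\cdot a+u$ that interpolates the heights on $B$ lies below all other heights.

The heights have density $e^h\exp(-e^h)$. The change of variables from $(h_a)_{a\in B}$ to $(\theta,u)$ has Jacobian $D_B$. The probability of this event is therefore

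$$D_B\iint \prod_{a\in B}e^{\theta\cdot a+u}\,\exp\big(-e^uZ(\theta)\big)\,du\,d\theta=d!\,D_B\int\prod_{a\in B}\rho_\theta(a)\,d\theta.$$

Write $\rho_B=\prod_{a\in B}\rho_\theta(a)$. We have $\sum_B\rho_B\le1/(d+1)!$. By the Cauchy–Binet formula,

$$\sum_BD_B^2\rho_B=\det\sum_{a\in A}\rho_\theta(a)(1,a)(1,a)^\intercal=\det C_\theta.$$

The Cauchy–Schwarz inequality now gives $\sum_BD_B\rho_B\le\sqrt{\det C_\theta/(d+1)!}$, and the result follows. $\square$

For $A=\{0,1\}^d$, the coordinates are independent under $\rho_\theta$, and so

$$\int_{\mathbb R^d}\sqrt{\det C_\theta}\,d\theta=\left(\int_{\mathbb R}\frac{du}{2\cosh(u/2)}\right)^d=\pi^d. \tag{4}$$

**Proposition 2.** *If $P$ has a basis fan of size $\nu$, then Algorithm 2 returns a cover of $P$ of expected size at most $\nu\pi^d\sqrt{d!}$.*

*Proof.* The size bound follows from Proposition 1 and (4).

Let $\varphi$ be the map from the union of the cubes to $P$ that is affine on each simplex and sends $\mathbf 1_\tau$ to $v_\tau$. A point $z$ with $z_i=1$ lies in a simplex all of whose vertices have $i$th coordinate $1$. Hence $s_i(\varphi(z))=0$.

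Each $\theta\in\mathbb R^d$ has a unique expression $\theta=\sum_it_ia_i$ with $t\ge0$ supported on a cone, and $t$ depends continuously on $\theta$. Put $\psi(\theta)=\varphi(z)$, where $z_i=\min\{t_i,1\}$. For $y$ in the interior of $P$,

$$\theta\cdot(\psi(\theta)-y)=\sum_it_i\big(s_i(y)-s_i(\psi(\theta))\big)\ \ge\ \min_is_i(y)\sum_it_i-d\max_i\max_Ps_i.$$

Here we used that at most $d$ of the $t_i$ are nonzero, and that $s_i(\psi(\theta))=0$ whenever $t_i\ge1$.

The right side is positive on a sufficiently large sphere. By Brouwer's theorem, $\psi(\theta)=y$ for some $\theta$ inside that sphere. The convex hulls formed on line 4 thus cover the interior of $P$. Those of dimension less than $d$ have measure zero, so the union of the others is closed and dense in $P$. $\square$

To avoid overlaps, we apply LIFT to the polytope itself.

**Proposition 3.** *Suppose $P$ has $V$ vertices and a basis fan of size $\nu$ whose functions $s_i$ take values in $\{0\}\cup[1,\kappa]$ at the vertices. Then* LIFT *produces a straight triangulation of $P$ of expected size at most*

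$$\nu\sqrt{d!}\,(4\Lambda)^{3d/2},\qquad\text{where }\Lambda=\log\big(2d\kappa V^{1/d}\big).$$

*Proof.* By Proposition 1, it suffices to bound the integral over one maximal cone by $(4\Lambda)^{3d/2}$. Number the functions of this cone $s_1,\dots,s_d$, and write $\theta=\sum_it_ia_i$ with $t>0$. Then $\rho_\theta(a)$ is proportional to $e^{-t\cdot s(a)}$.

Let $x(t)$ and $M(t)$ be the mean and covariance of $s(a)$ under this distribution. A linear change of variables gives $\sqrt{\det C_\theta}\,d\theta=\sqrt{\det M(t)}\,dt$.

Put $H=\log V$. Some vertex has $s(a)=0$, so $Z_0(t):=\sum_ae^{-t\cdot s(a)}\ge1$. The entropy of $\rho_\theta$ equals $t\cdot x+\log Z_0$ and is at most $H$. Moreover, the probability that $s_i(a)\ne0$ is at most $e^{H-t_i}$. Hence

$$t\cdot x\le H,\qquad \sqrt{M_{ii}}\le g(t_i):=\kappa\min\{1,e^{(H-t_i)/2}\}. \tag{5}$$

Let $T=1+H+2\log\kappa$ and $E=[1/\kappa,T]$. The integral of $g$ over $(0,\infty)\setminus E$ is at most $3$.

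Partition the orthant according to the set $J=\{i:t_i\in E\}$, and let $j=|J|$. By the Hadamard–Fischer inequality,

$$\sqrt{\det M}\le\sqrt{\det M_{JJ}}\prod_{i\notin J}g(t_i).$$

Suppose $j\ge1$, and fix the coordinates of $t$ outside $J$. The map $t_J\mapsto x_J$ is minus the gradient of the strictly convex function $\log Z_0$. It is therefore injective, has derivative $-M_{JJ}$, and takes values in $[0,\kappa]^J$.

By (5), $\sum_{i\in J}t_i(x_i+1/T)\le H+j$. The inequality of arithmetic and geometric means gives

$$\prod_{i\in J}t_i\le(1+H/j)^j\prod_{i\in J}\frac1{x_i+1/T}.$$

Changing variables from $t_J$ to $x_J$, we obtain

$$\int_{E^J}\det M_{JJ}\prod_{i\in J}t_i\;dt_J\le(1+H/j)^j\log^j(1+\kappa T).$$

We also have $\int_{E^J}\prod_{i\in J}t_i^{-1}\,dt_J=\log^j(\kappa T)$. Since $(1+H/j)^j$ increases with $j$, the Cauchy–Schwarz inequality yields

$$\int_{E^J}\sqrt{\det M_{JJ}}\,dt_J\le(1+H/d)^{d/2}\log^j(1+\kappa T).$$

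For $J=\emptyset$ we read the left side as $1$, and the bound still holds. Integrating the remaining coordinates and summing over $J$ bounds the integral over the cone by

$$(1+H/d)^{d/2}\big(3+\log(1+\kappa T)\big)^d.$$

Finally, $\Lambda\ge\log4>1$. Thus $1+H/d\le2\Lambda$ and $T\le3d\Lambda$, and so

$$\log(1+\kappa T)\le\log(2d\kappa)+\log(2\Lambda)\le2\Lambda.$$

The integral is therefore at most $(2\Lambda)^{d/2}(5\Lambda)^d\le(4\Lambda)^{3d/2}$. $\square$

We turn to the lower bound. It rests on the following inequality, whose right side depends on the weights only through their sum.

**Proposition 4.** *Let $P$ be a simple $d$-polytope, and give each facet $F_i$ a weight $n_i\ge0$. Then*

$$\sum_{v}\ \prod_{i\in I(v)}\sqrt{n_i}\ \le\ \sqrt{\frac{(d+1)2^d}{d!}}\ \Big(\sum_in_i\Big)^{d/2},$$

*where $v$ ranges over the vertices of $P$.*

*Proof.* Fix a linear function that takes distinct values at the vertices. For each $i\in I(v)$, exactly one edge at $v$ leaves $F_i$. Put $i$ in $I^+(v)$ if the function increases along this edge, and in $I^-(v)$ otherwise.

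Then $v$ is the highest vertex of the face $\bigcap_{i\in I^+(v)}F_i$ and the lowest vertex of the face $\bigcap_{i\in I^-(v)}F_i$, where an empty intersection means $P$. Hence each of the sets $I^+(v)$ and $I^-(v)$ determines $v$.

Let $n=\sum_in_i$. The sum of $\prod_{i\in J}n_i$ over all sets $J$ of size $j$ is at most $n^j/j!$. By the Cauchy–Schwarz inequality, the vertices with $|I^+(v)|=j$ therefore contribute at most

$$\sqrt{\frac{n^j}{j!}\cdot\frac{n^{d-j}}{(d-j)!}}=\frac{n^{d/2}}{\sqrt{d!}}\binom dj^{1/2}.$$

The result follows from $\sum_j\binom dj^{1/2}\le\sqrt{(d+1)2^d}$. $\square$

**Proposition 5.** *Every curved triangulation of a simple flag $d$-polytope $P$ with $V$ vertices has at least*

$$\frac{V\sqrt{d!}}{(d+1)4^d}$$

*simplices of dimension $d$.*

*Proof.* Label each vertex $w$ of the triangulation by a vertex of the smallest face of $P$ containing $w$. For each facet $F_i$, set $\mu_i(w)=1$ if the label of $w$ lies on $F_i$, and $\mu_i(w)=0$ otherwise. Extend $\mu_i$ linearly in the barycentric coordinates of each simplex.

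Facets are subcomplexes, and every vertex in a facet receives a label in that facet. Thus $\mu_i:P\to[0,1]$ is continuous and satisfies

$$\mu_i=1\text{ on }F_i,\qquad \mu_i=0\text{ on every facet disjoint from }F_i. \tag{6}$$

Fix a vertex $v$ of $P$, and let $\mu^v=(\mu_i)_{i\in I(v)}$. We claim that the image of $\mu^v$ contains $(0,1)^d$.

A facet that misses $v$ is disjoint from some $F_i$ with $i\in I(v)$. Otherwise, by the flag property, it would have a point in common with all of these facets, and that point could only be $v$. It follows that any map whose coordinates satisfy (6) for $i\in I(v)$ sends $\partial P$ outside the open cube.

Let $s_i$ be the slack function of $F_i$, and put $\gamma_i=\max\{0,1-s_i/\delta\}$ for $i\in I(v)$. For sufficiently small $\delta>0$, these functions satisfy (6), and $P$ contains the parallelepiped

$$\{y:0\le s_i(y)\le\delta\text{ for all }i\in I(v)\}.$$

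Each $z\in(0,1)^d$ then has exactly one preimage under $\gamma$, and $\gamma$ is a nonsingular affine map near that preimage. Hence $\gamma$ has degree $\pm1$ at $z$. The linear homotopy from $\gamma$ to $\mu^v$ preserves (6), so $\mu^v$ has the same degree. This proves the claim.

Simplices of dimension less than $d$ have images of volume zero. Summing over the $d$-simplices $\Delta$ and the vertices $v$ therefore gives

$$V\le\sum_\Delta\sum_v\operatorname{vol}\mu^v(\Delta). \tag{7}$$

Now fix $\Delta$, and let $n_i$ be the number of its vertices whose labels lie on $F_i$. Each of the $d+1$ labels lies on exactly $d$ facets, so $\sum_in_i=d(d+1)$.

The number $d!\operatorname{vol}\mu^v(\Delta)$ is the absolute determinant of a matrix of order $d+1$. This matrix has one row of ones and, for each $i\in I(v)$, a zero-one row with $n_i$ ones. Hadamard's inequality and Proposition 4 give

$$\sum_v\operatorname{vol}\mu^v(\Delta)\le\frac{\sqrt{d+1}}{d!}\sum_v\prod_{i\in I(v)}\sqrt{n_i}\le\frac{(d+1)\big(2d(d+1)\big)^{d/2}}{(d!)^{3/2}}\le\frac{(d+1)4^d}{\sqrt{d!}}.$$

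The last step uses $(d+1)^d\le e^dd!$ and $e\sqrt2<4$. Together with (7), this proves the result. $\square$

The flag assumption cannot simply be dropped, as a simplex shows. For an arbitrary simple polytope, however, the proof remains valid if $V$ counts only those vertices $v$ for which every facet missing $v$ is disjoint from some facet containing $v$.

We now return to (1). For a Pareto face $F$, let $V_F$ be its number of vertices and $d_F$ its dimension. Define

$$W=\sum_{F\text{ maximal}}V_F\sqrt{d_F!},\qquad L=\big(4\log(2pm\kappa)\big)^{3p/2}.$$

**Proposition 6.** *If all Pareto faces are simple, then*

$$\operatorname{cov}\le\pi^pW,\qquad \operatorname{top}\le\pi^pW,\qquad \operatorname{tri}\le LW.$$

*If they are also flag, then $\operatorname{tri}\ge\operatorname{top}\ge W/(p\,4^p)$.*

*Proof.* A maximal face of dimension zero contributes one simplex, in agreement with all the bounds. For the other faces we use their normal fans.

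For $\operatorname{cov}$, apply Proposition 2 to each maximal face.

For $\operatorname{tri}$, apply LIFT to the complex of all Pareto faces. Each facet of a Pareto face $F$ is cut out by a facet inequality of $U$. Each vertex of $F$ is determined within $\operatorname{aff}F$ by $d_F$ such inequalities, so $V_F\le m^{d_F}$. Proposition 3 then bounds the expected total size by $LW$.

For the upper bound on $\operatorname{top}$, consider nonempty Pareto faces $G\subseteq F$. Since $F$ is simple, the faces between $G$ and $F$ form a Boolean lattice, which we regard as the vertex set of a cube. Two such intervals are disjoint or meet in an interval, so these cubes form a cubical complex $\mathcal Z$.

Subdividing every cube by the chains of its lattice gives the barycentric subdivision of $Y_N$. Thus $\mathcal Z$ is homeomorphic to $Y_N$, with each Pareto face corresponding to a subcomplex. A maximal face $F$ contributes $V_F$ maximal cubes, each of dimension $d_F$. By Proposition 1 and (4), LIFT($\mathcal Z$) has expected size at most $\pi^pW$.

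For the lower bound, take any curved triangulation. A maximal Pareto face $F$ meets every other maximal face in dimension less than $d_F$. Its $d_F$-simplices are therefore maximal simplices and belong to no other maximal face. Summing Proposition 5 over these faces completes the proof. $\square$

## 6. Worst-Case Analysis

We now express the bounds in terms of the number of facets of $U$. The first two bounds below allow arbitrary degeneracy.

**Proposition 7.** *If $U$ has at most $m$ facets, then*

$$\operatorname{cov}\le2(4\pi)^pm^q,\qquad \operatorname{tri}\le2\cdot4^pL\,m^q.$$

*If the Pareto faces are simple, then also $\operatorname{top}\le2(4\pi)^pm^q$.*

*Proof.* Let $Q=U\cap\{y:\sum_iy_i\le K\}$, with $K$ so large that the new inequality is strict on $Y_N$. Then $Q$ is a $p$-polytope with at most $m+1$ facets, and every Pareto face is a face of $Q$.

A pulling triangulation of the boundary of a polar of $Q$ refines the normal fan of $Q$ to a simplicial fan $\Sigma$ with no new rays. This triangulation is isomorphic to the boundary of a simplicial $p$-polytope with at most $m+1$ vertices. By the upper bound theorem [17], $\Sigma$ has at most $2\binom{m+1}{q}$ maximal cones.

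For each Pareto face $F$, choose a cone $\tau_F\in\Sigma$ of dimension $p-d_F$ inside the normal cone of $F$. Distinct faces receive distinct cones. Modulo the span of $\tau_F$, the cones containing $\tau_F$ form a complete simplicial fan in the space of linear functions on the directions of $F$.

The inequalities of any such cone are all tight at some vertex of $Q$. This vertex lies in $F$, because the inequalities of $\tau_F$ cut out $F$. In particular, the added inequality is not among them. We have thus obtained a basis fan of $F$ that uses only facet inequalities of $U$. Denote its size by $\nu_F$.

A maximal cone of $\Sigma$ has $2^p$ faces. Also $(p-1)!\le(2q)!\le4^q(q!)^2$. Hence

$$\sum_F\nu_F\sqrt{d_F!}\le2^{p+1}\binom{m+1}{q}\sqrt{(p-1)!}\le2\cdot4^pm^q.$$

The first two bounds follow from Propositions 2 and 3, applied as in the proof of Proposition 6.

Each maximal cone of a basis fan lies in the normal cone of one vertex, so $V_F\le\nu_F$. The third bound therefore follows from Proposition 6. $\square$

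**Proposition 8.** *There is an absolute constant $c>0$ with the following property. For all $p\ge2$ and $m\ge2p$, some instance of (1) has $p$ variables, at most $m$ constraints, an upper image with at most $m$ facets, simple flag Pareto faces, $\kappa\le m^5$, and*

$$\operatorname{top}\ge c^pm^q,\qquad \operatorname{cov}\ge c^pp^{-p/4}m^q.$$

*When $m=2p$, the instance also satisfies $\operatorname{cov}\ge c^pm^q$.*

*Proof.* Let $k=\lfloor(m-2(p-2q))/q\rfloor$, so that $\max\{4,m/p\}\le k\le m$. Let $R$ be the product of $q$ regular $k$-gons and, if $p$ is odd, one segment. Then $R$ is a simple flag $p$-polytope with at most $m$ facets and at least $k^q$ vertices.

In a regular $k$-gon of circumradius $1$, the nonzero distances from vertices to edge lines lie between $2\sin(2\pi/k)\sin(\pi/k)\ge16/k^2$ and $2$. We may therefore scale the facet slacks of $R$ to take values in $\{0\}\cup[2,k^2]$ at its vertices.

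Fix a vertex $o$, and use the slacks of its $p$ facets as coordinates $z$. Write $|z|=\sum_iz_i$, and write the slacks as $r_i(z)=\beta_i-\alpha_i\cdot z$. Every vertex other than $o$ has $2\le|z|\le pk^2$. The edges at $o$ run along the coordinate axes, so $R\cap\{|z|=1\}$ is the standard simplex.

Define

$$X=\{y\in\mathbb R^p:\beta_i(|y|-1)-\alpha_i\cdot y\ge0\text{ for all }i\},\qquad f_i(y)=y_i.$$

These inequalities say that $(y,|y|-1)$ lies in the cone over $R\times\{1\}$. This vector is never zero, so $|y|>1$ on $X$. Thus $X$ is the image of $R\cap\{|z|>1\}$ under the projective map $z\mapsto z/(|z|-1)$.

The recession cone of $X$ is the cone over $R\cap\{|z|=1\}$, which is $\mathbb R^p_{\ge0}$. Hence $U=X$, and the Pareto faces are the images of the faces of $R$ that miss $o$. The slacks of $U$ at the image of $z$ are $r_i(z)/(|z|-1)$, so $\kappa\le pk^4\le m^5$.

Every vertex of $R$ other than $o$ lies on a facet that misses $o$. Therefore

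$$W\ge(k^q-1)\sqrt{(p-1)!}\ge\tfrac12(m/p)^q(p/e)^{(p-1)/2}.$$

Since $q\le p/2$, Proposition 6 gives the bound on $\operatorname{top}$.

For covers, Hadamard's inequality shows that a simplex in $[0,1]^d$ has volume at most $(d+1)^{(d+1)/2}/(2^dd!)$. A projective image of a $d$-cube thus needs at least $c_0^d\sqrt{d!}$ simplices contained in it, for an absolute constant $c_0>0$.

By taking one edge from each polygon, we find at least $(k-2)^q$ faces of $R$ that are $q$-cubes and miss $o$. The image of each must be covered by $q$-dimensional faces of members of $\mathcal S$, and a member has fewer than $2^p$ nonempty faces. Hence

$$|\mathcal S|\ge2^{-p}(k-2)^qc_0^q\sqrt{q!}\ge c^pp^{-p/4}m^q$$

for a suitable $c$.

When $m=2p$, we have $k=4$ and $R$ is a cube. One Pareto face is then a projective $(p-1)$-cube, so $|\mathcal S|\ge c_0^{p-1}\sqrt{(p-1)!}\ge c^pm^q$, after decreasing $c$ if necessary. $\square$

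Table 1 collects these bounds.

**Table 1:** Worst-case minimum sizes for $m\ge2p$, up to factors $2^{O(p)}$.

| Description | Lower bound | Upper bound | Assumption for the upper bound |
|---|---|---|---|
| Curved triangulation | $m^q$ | $m^q$ | Simple Pareto faces |
| Straight triangulation | $m^q$ | $(\log m\kappa)^{3p/2}\,m^q$ | Condition number $\kappa$ |
| Cover | $p^{-p/4}\,m^q$ | $m^q$ | None |

The lower bounds are attained with $\kappa\le m^5$. The two entries for straight triangulations differ by a factor $p^{o(p)}$ when $m$ and $\kappa$ are polynomial in $p$.

## 7. Conclusion

Whatever update rule completes GDS, a face-to-face output needs $\sqrt{d!}$ simplices per vertex on every simple flag Pareto face of dimension $d$, up to a factor $2^{O(p)}$. By (3) and Proposition 8, it needs $2^{-O(p)}m^{\lfloor p/2\rfloor}$ simplices in the worst case when $m\ge2p$. In the other direction, condition (2) can be met for every instance of (1) with $2^{O(p)}m^{\lfloor p/2\rfloor}$ possibly overlapping simplices.

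Two gaps remain. We have not removed the condition number from the upper bound for straight triangulations. For overlapping covers, our bounds agree up to $2^{O(p)}$ when $2p\le m=O(p)$, but for larger $m$ they differ by as much as a further factor $p^{p/4}$.
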